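\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\Cp}{\mathcal{C}(\mathbf{p})}

\title{\bfseries Equalizers and the number of local optima in the payoff landscapes of iterated games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A player who adapts by gradient ascent against a fixed co-player moves on a payoff landscape. For memory-one strategies in symmetric $2\times2$ games, Mirani and McAvoy proved that this landscape has an interior critical point only if the co-player uses an equalizer, which makes it flat. We strengthen their theorem to a classification that covers all finite two-player games and all memory lengths. Equalizers remain the only strategies that admit an interior critical point, and they are also the only strategies against which a learner with long memory has no suboptimal attractor. Against any other strategy, the number of locally optimal payoffs of a memory-$n$ learner is $\exp(\Theta(\rho^n))$ if the co-player randomizes and $\exp(\Theta(n))$ if it does not, where $\rho$ is the growth rate of the number of possible histories. The payoffs at attractors fill the feasible region, and we determine the order of the exponent at which they do so. Short memories already show the effect: the known robustness of positively correlated zero-determinant strategies in the prisoner's dilemma fails, for every such strategy, once the learner remembers three rounds.
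\end{abstract}

\section{Introduction}

Iterated games are a standard model of reciprocity. Because players can respond to what happened earlier, each of them has some power over the incentives of the other. In the iterated prisoner's dilemma (IPD), the players choose between cooperation ($C$) and defection ($D$). The outcomes $CC$, $CD$, $DC$, and $DD$ pay the first player $R$, $S$, $T$, and $P$, where $T>R>P>S$. One round of memory is enough to fix the co-player's long-run payoff, by means of an ``equalizer'' \cite{BNS}. It is also enough to tie the two payoffs together linearly, by means of a ``zero-determinant'' (ZD) strategy \cite{PD}.

Such incentives work only if the co-player finds its best reply. Chen and Zinger \cite{CZ} showed that a memory-one hill climber always does so against a ZD strategy of positive slope, provided that $2P<S+T<2R$. Mirani and McAvoy \cite{MM} studied arbitrary memory-one opponents. Their main theorem says that the gradient cannot vanish inside the strategy space unless the opponent is an equalizer. They found numerically that the learner may stop at an inferior point of the boundary, with at most three final payoffs in each landscape they report, and they suggested that the class of robust cases is small.

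In this paper, we let the game and the memory lengths be arbitrary, and we treat the boundary together with the interior. We show that the class of strategies that stay robust as the learner's memory grows is as small as it could be: it consists of the equalizers alone. For every other opponent, we count the locally optimal payoffs, with upper and lower bounds that match up to a constant in the exponent, and we show that they come close to every feasible outcome. We then give examples with two and three rounds of memory.

\section{Model and summary of previous results}

In each round, players $X$ and $Y$ choose actions $x\in\mathcal A$ and $y\in\mathcal B$ from finite sets, with $|\mathcal B|\geqslant2$. They receive payoffs $u=(u_Y,u_X)$ that depend on the outcome $(x,y)\in\mathcal O=\mathcal A\times\mathcal B$. An \emph{$n$-history} is an element $s\in\mathcal O^n$. We write $s\cdot(x,y)$ for the $n$-history obtained by appending $(x,y)$ and dropping the oldest outcome.

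Player $X$ uses a fixed memory-$k$ strategy $\p$, with $k\geqslant1$, which plays $x$ with probability $p(x\mid s)$ depending on the last $k$ outcomes. Player $Y$ uses a memory-$n$ strategy $\q$, with $n\geqslant k$ unless stated otherwise. A strategy is \emph{pure} if all its probabilities are $0$ or $1$, and \emph{fully mixed} if all are positive.

Let $G_n$ be the directed graph on $\mathcal O^n$ with an edge $s\to s\cdot(x,y)$ whenever $p(x\mid s)>0$. \emph{Throughout, we assume that $G_k$ has exactly one closed communicating class, $K_k$.} This means that long-run play against a fully mixed learner does not depend on the opening rounds. For a memory-one strategy $(p_{CC},p_{CD},p_{DC},p_{DD})$, it is exactly the assumption $\p\neq(1,1,0,0)$ of \cite{MM}.

The graph $G_n$ then also has one closed class, $K_n$, whose elements are the walks of length $n-k$ in $K_k$. By the Perron--Frobenius theorem, $|K_n|=\Theta(\rho^n)$, where $\rho\geqslant2$ is the spectral radius of the adjacency matrix of $K_k$. We say that $X$ \emph{randomizes} if $0<p(x\mid s)<1$ for some $x$ and some $s\in K_k$.

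Let $Q_n$ be the set of memory-$n$ strategies $\q$ for which the Markov chain on $\mathcal O^n$ has a unique stationary distribution, $\nu_\q$. This set is relatively open in the strategy space, and it contains all fully mixed strategies. The distribution $\nu_\q$ is supported in $K_n$ and is a smooth function of $\q\in Q_n$. So are the long-run average payoffs $\pi_Y(\q)$ and $\pi_X(\q)$. The function $\pi_Y$ on $Q_n$ is the \emph{payoff landscape}.

\subsection{Payoff control and equalizers}

The long-run frequencies $\mu(s,y)$ with which $Y$ plays $y$ after $s\in K_k$ form a probability vector satisfying
\[
\sum_y\mu(s',y)=\sum_{s,x,y:\ s\cdot(x,y)=s'}\mu(s,y)\,p(x\mid s)\qquad(s'\in K_k).
\]
The payoff pairs of all such vectors form a convex polygon, segment, or point, called the \emph{feasible region} $\Cp$. Strictly positive solutions are dense among all solutions, and each is generated by a fully mixed memory-$k$ strategy with $q(y\mid s)\propto\mu(s,y)$. Thus $\Cp$ is the closure of the set of payoff pairs on $Q_n$, for every $n\geqslant k$.

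Let $\pi_{\min}$ and $\pi_{\max}$ be the extreme values of $\pi_Y$ on $\Cp$. A strategy of $Y$ is \emph{suboptimal} if it earns less than $\pi_{\max}$. The strategy $\p$ is an \emph{equalizer} if $\pi_{\min}=\pi_{\max}$. Equivalently, the landscape is flat for one, and hence every, $n\geqslant k$.

A memory-one ZD strategy enforces a relation $\pi_X-\kappa=\chi(\pi_Y-\kappa)$ on all long-run payoffs, whatever the memory of $Y$ \cite{PD,Akin}. It is \emph{positively correlated} (pcZD) if $\chi>0$.

\subsection{Known results on selfish optimization}

Let $V(\p,\q)$ be the space of payoff functions $u_Y$ for which $\nabla\pi_Y(\q)=0$, and let $E(\p)$ be the space of those for which $\p$ is an equalizer. The theorem of Mirani and McAvoy \cite{MM} is as follows.
\begin{quote}
With two actions per player and $k=n=1$, the spaces $V(\p,\q)$ and $E(\p)$ coincide for every fully mixed $\q$.
\end{quote}
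They also prove that, for almost every $\p$, the endpoints of gradient ascent act deterministically at the histories that recur. A related result on local improvements of interior strategies appears in \cite{MKCH}. Miyagawa et al.\ \cite{MMI} extend the theorem of Chen and Zinger to discounted games, again for memory-one learners.

Against a fixed opponent, $Y$ faces a Markov decision process. The formulas for payoff differences and gradients in such processes are classical \cite{Schweitzer,Sutton}. Lee and Ryu \cite{LR} have recently used them to prove that mirror ascent converges globally, in every finite average-reward process, when all action probabilities are bounded away from zero. That restriction excludes the boundary points studied here.

Askenazi-Golan et al.\ \cite{AMPP} prove a folk theorem for several simultaneous learners, in which the co-players' strategies vary with the outcome to be sustained. Here, a single opponent is given in advance. Finally, pure finite-state strategies are known to approximate achievable mean-payoff vectors (see \cite{CR}). Our questions are whether such strategies can be local optima and what precision a given memory length allows.

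\section{Methods and results}

As in \cite{MM}, the learner uses projected gradient ascent (PGA),
\[
\q_{t+1}=\operatorname{proj}\bigl(\q_t+\eta\nabla\pi_Y(\q_t)\bigr).
\]
The gradient is taken in the affine hull of the strategy space, and $\operatorname{proj}$ is the Euclidean projection onto that space. A \emph{stable point} is a fixed point of this map in $Q_n$.

Since some stable points do not attract, we also use a stronger notion. We call $\q\in Q_n$ a \emph{trap} if, at each history in the support of $\nu_\q$, it plays a single action, and the derivative of $\pi_Y$ toward every other action is strictly negative. A trap is a local maximum. From every strategy in a neighborhood of it, and for every $\eta\in(0,1]$, PGA stops after finitely many steps at a trap with the same long-run play (Lemma~\ref{lem:attract}).

Our first result characterizes equalizers in terms of the interior and of the boundary.

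\begin{theorem}\label{thm:equalizer}
In any finite two-player game, the following are equivalent:
\begin{enumerate}
\item[(a)] $\p$ is an equalizer;
\item[(b)] for some $n\geqslant k$, the gradient of $\pi_Y$ vanishes at some $\q\in Q_n$ whose stationary distribution has support $K_n$;
\item[(c)] for infinitely many $n$, no memory-$n$ trap is suboptimal.
\end{enumerate}
In particular, $V(\p,\q)=E(\p)$ whenever $\nu_\q$ has support $K_n$.
\end{theorem}

Every fully mixed $\q$ meets the support condition, so this result contains the theorem of \cite{MM}. The equivalence of (a) and (b) is a short consequence of the classical formulas mentioned above. The substance lies in (c), which follows from a quantitative statement. Define
\[
\Lambda_n=\begin{cases}\rho^n&\text{if $X$ randomizes,}\\ n&\text{otherwise.}\end{cases}
\]
Let $N_n$ and $\overline N_n$ be the numbers of distinct values of $\pi_Y$ at memory-$n$ traps and at memory-$n$ stable points, respectively. The number of locally maximal values lies between them.

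\begin{theorem}\label{thm:count}
Suppose that $\p$ is not an equalizer.
\begin{enumerate}
\item[(a)] For every compact subset $Z$ of the relative interior of $\Cp$, there is $c>0$ such that, for all large $n$, each point of $Z$ lies within $e^{-c\Lambda_n}$ of the payoff pair of a memory-$n$ trap.
\item[(b)] There are $c,c'>0$ such that, for all large $n$,
\[
e^{c\Lambda_n}\leqslant N_n\leqslant\overline N_n\leqslant e^{c'\Lambda_n}.
\]
\end{enumerate}
\end{theorem}

Neither the game nor $\p$ is assumed to be generic. When $\pi_Y$ takes an interval of values on $Z$, the upper bound in (b) shows that the rate in (a) is optimal up to the constant $c$.

Traps arise because a learner can punish its own deviations. Its behavior at histories that never occur has no effect on its payoff, but it does determine what a small experiment would cost. This observation gives a converse to the restriction on endpoints found in \cite{MM}: with enough memory, any deterministic behavior other than the worst is an endpoint.

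\begin{proposition}\label{prop:endpoints}
\begin{enumerate}
\item[(a)] The payoff to $Y$ at a memory-$n$ stable point equals its payoff in some recurrent class, contained in $K_n$, of a pure memory-$n$ strategy.
\item[(b)] There is $B\geqslant0$, depending only on $\p$ and the game, with the following property. Suppose that a pure strategy of memory $m\geqslant k$ has a recurrent class in $K_m$ in which $Y$ earns $g>\pi_{\min}$. Then, for every $n>m+B/(g-\pi_{\min})$, some memory-$n$ trap has the same long-run play as this class.
\end{enumerate}
\end{proposition}

The propositions are proved in Appendix~A and the theorems in Appendix~B.

\subsection{When $X$ uses a ZD strategy of positive slope}

By Theorem~\ref{thm:equalizer}, the robustness established by Chen and Zinger must fail at some memory length. Three rounds always suffice.

\begin{proposition}\label{prop:zd}
In an IPD with $2P<S+T<2R$, let $\p$ be any pcZD strategy. For every $n\geqslant3$, there is a suboptimal memory-$n$ trap at which $Y$ alternates between $C$ and $D$.
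\end{proposition}

For example, take $(R,S,T,P)=(3,0,5,1)$ and the extortionate strategy $\p=(11/13,1/2,7/26,0)$ of \cite{PD}. Alternation earns $Y$ a payoff of $57/37$, whereas cooperation earns $21/11$. Here $\rho=2+\sqrt2$, so the number of locally optimal payoffs is $\exp(\Theta((2+\sqrt2)^n))$. Against tit-for-tat, which does not randomize, it is $\exp(\Theta(n))$.

\subsection{When $X$ uses a generic strategy}

A generic strategy is fully mixed, so $\rho=4$ in a $2\times2$ game. Against a generic memory-one opponent, a second round of memory is already enough to create a suboptimal trap.

\begin{proposition}\label{prop:generic}
For almost every pair consisting of a symmetric $2\times2$ game and a memory-$k$ strategy $\p$, there is a suboptimal memory-$n$ trap for every $n\geqslant\max\{k,2\}$.
\end{proposition}

\subsection{Variations on the model and open questions}

Implementation errors remove the traps. If $Y$ must play each action with probability at least $\varepsilon>0$, then every history in $K_n$ recurs. At a stable point of the restricted problem, each inner sum in Eq.~\eqref{eq:difference} below is therefore nonpositive for every permitted $\q'$, so the point is optimal among permitted strategies. This is the standard mechanism behind global convergence results such as \cite{LR}.

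Our traps attract sets of positive volume, but we prove no useful lower bound on these volumes. It remains open how often a randomly initialized learner with long memory is caught. The best constants in Theorem~\ref{thm:count}, and the corresponding counts for discounted games, are also open.

\section{Discussion}

Once the learner remembers as much as its opponent, further memory changes neither the feasible region nor the best attainable payoff. It does change the landscape, and in one of only three ways. Against an equalizer, the landscape stays flat. Against any other deterministic opponent, it acquires exponentially many locally optimal payoffs. Against any other randomizing opponent, it acquires doubly exponentially many.

For the fixed player, Theorem~\ref{thm:count} marks the limit of payoff control. Any closed set that contains the possible final payoffs of gradient learners, over all memory lengths and all fully mixed initial strategies, must contain the whole of $\Cp$. Without further information about the learner, the knowledge that it optimizes selfishly gives $X$ no guarantee beyond those that hold against an arbitrary co-player.

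\appendix
\renewcommand{\thesection}{Appendix~\Alph{section}}

\section{Stable points and traps}

Let $\q\in Q_n$ and $g=\pi_Y(\q)$. Let $M$ be the transition matrix, and let $r(s)$ be the expected payoff to $Y$ in the round following $s$. The range of $I-M$ is the orthogonal complement of $\nu_\q$, so the equation $h=r-g+Mh$ has a solution $h$, unique up to a constant. Define
\[
A_\q(s,y)=\sum_xp(x\mid s)\bigl[u_Y(x,y)+h(s\cdot(x,y))\bigr]-h(s)-g,
\]
so that $\sum_yq(y\mid s)A_\q(s,y)=0$. The first lemma is standard \cite{Schweitzer,Sutton,LR}.

\begin{lemma}\label{lem:difference}
Let $\q'$ be any memory-$n$ strategy, let $\nu'$ be any of its stationary distributions, and let $g'$ be the resulting payoff to $Y$. Then
\begin{equation}\label{eq:difference}
g'-g=\sum_s\nu'(s)\sum_yq'(y\mid s)A_\q(s,y).
\end{equation}
Up to a constant in each row $s$, the gradient at $\q$ has entries $\nu_\q(s)A_\q(s,y)$. It vanishes if and only if $A_\q=0$ on the support of $\nu_\q$, and $\q$ is stable if and only if $A_\q\leqslant0$ there.
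\end{lemma}

\begin{proof}
The terms involving $h$ cancel by stationarity of $\nu'$, which gives \eqref{eq:difference}. In that equation we may replace $q'$ by $q'-q$. Letting $\q'\to\q$ and using the continuity of the stationary distribution gives the gradient. A point is stable exactly when $\langle\nabla\pi_Y(\q),\q'-\q\rangle\leqslant0$ for all $\q'$. The last two assertions now follow row by row.
\end{proof}

\begin{lemma}\label{lem:attract}
A trap $\q$ is a local maximum of $\pi_Y$. It has a neighborhood from which PGA, with any $\eta\in(0,1]$, reaches a trap with stationary distribution $\nu_\q$ in finitely many steps.
\end{lemma}

\begin{proof}
Let $\Gamma$ be the support of $\nu_\q$, and let $f(s)$ be the action played at $s\in\Gamma$. Set
\[
\Delta(\q')=\max_{s\in\Gamma}\bigl(1-q'(f(s)\mid s)\bigr).
\]
Choose $\gamma>0$ and a closed ball of strategies about $\q$, contained in $Q_n$, on which the gradient entry at $(s,f(s))$ exceeds the other entries of row $s$ by at least $\gamma$, for all $s\in\Gamma$.

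A strategy in this ball with $\Delta=0$ has stationary distribution $\nu_\q$. It is therefore a trap, and its gradient vanishes in the rows outside $\Gamma$. Any $\q'$ in the ball is joined to such a strategy by the segment that moves all probability to $f(s)$ in the rows $s\in\Gamma$. This segment stays in the ball, and $\pi_Y$ increases along it, so $\q$ is a local maximum. By smoothness, the part of $\nabla\pi_Y(\q')$ outside $\Gamma$ has norm at most $b\Delta(\q')$, for a constant $b$.

In a row $s\in\Gamma$ with gradient entries $g_y$, a step of PGA sends $q'_y$ to $(q'_y+\eta g_y-\lambda)_+$ for some $\lambda$. If $\eta g_{f(s)}-\lambda\geqslant\eta\gamma/2$, the probability of $f(s)$ rises by at least $\eta\gamma/2$. Otherwise, every other probability either falls by at least $\eta\gamma/2$ or becomes zero. Hence $\Delta_{t+1}\leqslant(\Delta_t-\eta\gamma/2)_+$ while the iterates remain in the ball. During this time, the rows outside $\Gamma$ move by at most
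\[
\eta b\sum_t\Delta_t\leqslant b\Delta_0(1+2\Delta_0/\gamma).
\]
Iterates that start close enough to $\q$ thus stay in the ball and reach $\Delta=0$.
\end{proof}

\begin{lemma}\label{lem:vertex}
For each vertex $v$ of $\Cp$, there are a pure memory-$k$ strategy $\sigma_v$ and a function $h_v:K_k\to\mathbb R^2$ such that, under $\sigma_v$,
\[
\mathbb E\bigl[u+h_v(s')-h_v(s)\mid s\bigr]=v\qquad(s\in K_k),
\]
where $s'$ is the next history. In particular, the expected total payoff over $t$ rounds is $tv+O(1)$ from every $s\in K_k$.
\end{lemma}

\begin{proof}
We use the following fact \cite[Chapters 8 and 9]{Puterman}. Suppose that, in a finite Markov decision process, every state can be reached from every other. Then the optimal average reward is independent of the initial state, and one pure stationary policy attains it from all initial states.

Apply this fact on $K_k$ to a linear functional whose unique maximum on $\Cp$ is at $v$. From every initial state, the long-run payoff pair of the optimal policy lies in $\Cp$ and maximizes the functional, so it equals $v$. The vector of expected one-round payoffs, minus $v$, is thus annihilated by the Ces\`aro limit of the transition matrix $M$. It therefore lies in the range of $I-M$.
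\end{proof}

The next lemma makes the idea of self-punishment precise.

\begin{lemma}\label{lem:punish}
Let $f$ and $\tau$ be pure memory-$n$ strategies, and let $\Gamma\subseteq K_n$ be a recurrent class of $f$ in which $Y$ earns $g$. Suppose that
\begin{enumerate}
\item[(i)] at each $s\in\Gamma$, every action other than $f(s)$ surely leads out of $\Gamma$;
\item[(ii)] $K_n\setminus\Gamma$ is closed under $\tau$, and $Y$ earns less than $g$ in every recurrent class of $\tau$ in this set.
\end{enumerate}
Then some trap agrees with $f$ on $\Gamma$ and has $\Gamma$ as its recurrent class.
\end{lemma}

\begin{proof}
Let $\q_\varepsilon$ follow $f$ on $\Gamma$. Elsewhere, let it follow $\tau$ with probability $1-\varepsilon$ and play uniformly at random with probability $\varepsilon$. For $\varepsilon>0$, the class $\Gamma$ can be reached from every history, so $\q_\varepsilon\in Q_n$ and $\pi_Y(\q_\varepsilon)=g$. Write $h_\varepsilon=r_\varepsilon-g+M_\varepsilon h_\varepsilon$. Since $\Gamma$ is closed and irreducible, we can normalize $h_\varepsilon$ so that its restriction to $\Gamma$ is independent of $\varepsilon$. Let $\overline h$ be the maximum of this restriction.

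For $s\in K_n\setminus\Gamma$, let $W_j(s)$ be the expected total payoff to $Y$ in $j$ rounds under $\tau$. By (ii), there are $t$ and $\delta>0$ with $W_t/t\leqslant g-2\delta$. Put $\varphi=t^{-1}\sum_{j=0}^{t-1}W_j$ on $K_n\setminus\Gamma$ and $\varphi=0$ on $\Gamma$. On $K_n\setminus\Gamma$ we have $r_0+M_0\varphi-\varphi=W_t/t$, and hence $r_\varepsilon+M_\varepsilon\varphi-\varphi\leqslant g-\delta$ for small $\varepsilon$. The function $\psi=h_\varepsilon-\varphi$ therefore satisfies
\[
\psi\leqslant-\delta+M_\varepsilon\psi\qquad\text{on }K_n\setminus\Gamma.
\]
Let $\psi^*$ be its maximum on this set, and let $a\leqslant\varepsilon$ be the probability of entering $\Gamma$ in one step from a maximizing history. Then $\psi^*\leqslant-\delta+(1-a)\psi^*+a\overline h$. This forces $a>0$ and $\psi^*\leqslant\overline h-\delta/\varepsilon$.

Thus $h_\varepsilon\to-\infty$ on $K_n\setminus\Gamma$ as $\varepsilon\to0$. By (i), $A_{\q_\varepsilon}(s,y)\to-\infty$ for all $s\in\Gamma$ and $y\neq f(s)$. So $\q_\varepsilon$ is a trap for small $\varepsilon>0$.
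\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:endpoints}]
(a) Let $\q$ be stable, and let $\Gamma$ be the support of $\nu_\q$. For $s\in\Gamma$, the numbers $A_\q(s,y)$ are nonpositive and have $\q$-average zero, so they vanish whenever $q(y\mid s)>0$. Choose a pure strategy that uses only such actions on $\Gamma$. It has a recurrent class inside $\Gamma$, and by \eqref{eq:difference} its payoff there is $\pi_Y(\q)$.

(b) Take a vertex $v$ at which $\pi_Y=\pi_{\min}$, and let $h$ be the $Y$-component of $h_v$. Set
\[
B=\max_{s\in K_k,\,y}\mathbb E\bigl[u_Y+h(s')-h(s)\mid s,y\bigr]-\pi_{\min}.
\]
Let $f$ be the given strategy, and put $j=n-m\geqslant1$. The $n$-histories that occur in the given class form a recurrent class $\Gamma$ of $f$, viewed as a memory-$n$ strategy. In each of them, the last $j$ actions of $Y$ agree with $f$. This gives (i) of Lemma~\ref{lem:punish}.

Define $\tau$ as follows. If the last $j-1$ actions of $Y$ all agree with $f$, the round is \emph{forced}, and $\tau$ plays an action different from that of $f$. In all other rounds, $\tau$ follows $\sigma_v$. A move of $\tau$ never completes $j$ consecutive agreements, so it never leads into $\Gamma$. Forced rounds are at least $j$ apart. Summing $u_Y+h(s')-h(s)$ over time, we see that the long-run payoff under $\tau$ is at most $\pi_{\min}+B/j<g$. This gives (ii).
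\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:zd}]
Consider the two functionals
\[
F_C=(T-R)\pi_Y+(R-S)\pi_X,\qquad F_D=(P-S)\pi_Y+(T-P)\pi_X.
\]
At the outcomes $CC,DC,CD,DD$, with the action of $X$ listed first, their values are $T-S$ times
\[
(R,\ R,\ S+T-R,\ P)\qquad\text{and}\qquad(R,\ S+T-P,\ P,\ P),
\]
respectively. Since $2P<S+T<2R$, the functional $F_C$ is maximal exactly when $Y$ cooperates, and $F_D$ is minimal exactly when $Y$ defects. Both increase strictly with $\pi_Y$ along the line enforced by $\p$. Hence alternation pays $Y$ strictly less than constant cooperation and strictly more than constant defection, whichever recurrent classes are considered.

Let $\Gamma\subseteq K_n$ be a recurrent class of alternation. Repeating an action leads out of $\Gamma$. Let $\tau$ cooperate if the last two actions of $Y$ were $D$ and then $C$, and defect otherwise. After a move of $\tau$, the last three actions of $Y$ are $DCC$, $CCD$, $CDD$, or $DDD$, so the history is not in $\Gamma$. From its second move on, $\tau$ always defects. Lemma~\ref{lem:punish} now applies.
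\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
We may assume that $\p$ is fully mixed. Consider two pairs of strategies for $Y$. The first consists of constant cooperation and constant defection. The second consists of copying the last action of $X$ and playing its opposite. Each of the four has a unique recurrent class, since $n+1$ cooperations by $X$ lead to a fixed history.

Their payoffs are independent of $n$ and are rational functions of $\p$ and the game. When $\p\equiv1/3$ and $u_Y$ is the indicator of $y=C$, they equal $1$, $0$, $1/3$, and $2/3$. So they are distinct almost everywhere.

The two members of a pair disagree after every history. Since $n\geqslant2$, a history shows which of them was followed in the last round. Lemma~\ref{lem:punish} thus applies, with $f$ the better member and $\tau$ the worse. The two pairs give two traps with different payoffs, and one of these is suboptimal.
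\end{proof}

\section{Equalizers and the density of traps}

The main task is to approximate feasible payoffs by pure strategies at the optimal rate. The learner will follow a very long script for as long as the random actions of $X$ match it. The place at which $X$ first departs from the script then selects a correction to the payoff.

Several ingredients have precedents. Words without repeated blocks, especially de Bruijn sequences, are a familiar tool in games with bounded recall \cite{RST,Peretz}, as is signaling the phase of a strategy through actions \cite{BCS}. Our script combines markers with a counter, in the spirit of \cite{BK}, but it must also obey the constraints of $G_k$ while losing only a constant factor in length. The successive corrections resemble the replacement of public randomization in \cite{FM}.

We regard play as a walk in $K_k$, with one edge per round. Fix $s_0\in K_k$, chosen so that $X$ randomizes at $s_0$ if it randomizes at all, and let $d$ be the period of $K_k$. Name two of the actions of $Y$ as $0$ and $1$. A \emph{tick} is a round in which $Y$ plays $1$ immediately after having played $1$.

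\begin{lemma}\label{lem:script}
Fix $J\geqslant1$. Let $L$ be a large multiple of $d$, and put $\ell=2JL$. There is an integer $m=\ell+\log_\rho\ell+O(1)$ such that every closed walk $w_0$ at $s_0$ of length at most $JL$ extends to a walk $w$ with these properties:
\begin{enumerate}
\item[(i)] no subwalk of length $m$ occurs twice in $w$;
\item[(ii)] $\Omega(\rho^m)$ rounds of $w$ start at $s_0$;
\item[(iii)] after $w_0$, any $2L$ consecutive rounds include a tick and a round that starts at $s_0$.
\end{enumerate}
The implied constants depend only on $J$ and $\p$.
\end{lemma}

\begin{proof}
A \emph{loop} is a walk from $s_0$ to its first return. Every closed walk at $s_0$ splits uniquely into loops. At least two edges leave $s_0$, so there are distinct loops $\alpha$ and $\beta$.

Order the edges arbitrarily, and compare walks of equal length at the last position where they differ. In this order, the walks with a given suffix form an interval. The walks $\alpha^{|\beta|}$ and $\beta^{|\alpha|}$ are different and have the same length. We name the loops so that $\beta^{|\alpha|}<\alpha^{|\beta|}$.

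Call a walk of length $\ell$ \emph{regular} if it consists of $2J$ \emph{pieces}, each a closed walk at $s_0$ of length $L$ in which $Y$ begins with $1,1$. By the Perron--Frobenius theorem, the number of walks of length $t$ between two given vertices is $O(\rho^t)$, and it is $\Omega(\rho^t)$ for large $t$ in the appropriate residue class modulo $d$. So there is $c_1>0$ such that, for every multiple $t$ of $d$ in $[L/3,2L/3]$, at least $c_1\rho^\ell$ regular walks are at $s_0$ at time $t$. There is also $c_2$ such that, for every $j$, at most $c_2\ell\rho^{\ell-j|\alpha|}$ regular walks contain $\alpha^j$.

Take the least $j$ for which the latter bound is at most $c_1\rho^\ell/2$. Then $j|\alpha|=\log_\rho\ell+O(1)$. Call a regular walk \emph{admissible} if it does not contain $\alpha^j$. Summing over $t$, we find that the admissible walks $w_1<\dots<w_N$ together make $\Omega(\ell\rho^\ell)$ departures from $s_0$.

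Define the \emph{markers} $\mu_0=\alpha^j\beta\alpha\beta$ and $\mu=\alpha^j\beta\beta$, and put
\[
w=w_0\,\mu_0\,w_1\,\mu\,w_2\,\mu\cdots\mu\,w_N,\qquad
a=2|\alpha|(|\beta|+1)+4,\qquad m=\ell+|\mu|+a.
\]
Property (ii) holds because $\rho^m=\Theta(\ell\rho^\ell)$, and (iii) holds because the markers have length $O(\log L)$. For (i), note that every occurrence of $\alpha^j\beta$ that ends after $w_0$ is the beginning of a displayed marker. We show that a subwalk $\xi$ of length $m$ determines its own position.

\emph{Case 1: $\xi$ contains $\mu_0$.} Then $\xi$ starts no later than the displayed $\mu_0$. Since $|w_0\mu_0|\leqslant m$, it contains that occurrence, which is the last one. This locates $\xi$. In the remaining cases, $\xi$ starts after the first edge of the displayed $\mu_0$.

\emph{Case 2: $\xi$ contains neither marker.} Then $\xi$ lies within some $w_i$ and the adjacent markers, and at least $a>|\beta\alpha\beta|$ of its edges lie in the preceding marker. The first complete loop of $\xi$ other than $\alpha$ is therefore the first $\beta$ of that marker. From there we read the rest of the marker and all of $w_i$, which locates $\xi$.

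\emph{Case 3: $\xi$ contains $\mu$ but not $\mu_0$.} The first $\mu$ in $\xi$ lies between some $w_i$ and $w_{i+1}$. We are done if $\xi$ contains either of these in full. Otherwise, for some $t$ that can be read from $\xi$, it shows the edges of $w_i$ after position $t$ and those of $w_{i+1}$ up to position $t+a$.

Suppose that indices $i<i'$ give the same $\xi$. Then $w_i$ and $w_{i'}$ agree after $t$, and by the interval property so does $w_{i+1}$. Also, $w_{i+1}$ and $w_{i'+1}$ agree up to $t+a$. All four walks thus agree on the positions $I=(t,t+a]$. We claim that some admissible $\widetilde w<w_{i'+1}$ agrees with $w_{i'+1}$ after $t+a$.

First try the walk that follows $w_i$ up to $t$ and $w_{i'+1}$ afterward. It is regular. It is smaller than $w_{i'+1}$, because $w_i<w_{i+1}$ and these two differ only up to $t$. If it avoids $\alpha^j$, the claim holds. If not, its copy of $\alpha^j$ lies in neither $w_i$ nor $w_{i'+1}$, so it covers $I$. For large $L$, the set $I$ meets at most two pieces. By the choice of $a$, the walk $w_{i'+1}$ then has a copy of $\alpha^{|\beta|}$ within $I$ that lies in a single piece and avoids the first two rounds of that piece. Replacing this copy by $\beta^{|\alpha|}$ gives a smaller admissible walk, which proves the claim.

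Now $\widetilde w\leqslant w_{i'}<w_{i'+1}$, so $w_{i'+1}$ agrees after $t+a$ with $w_{i'}$, and hence with $w_{i+1}$. Therefore $w_{i'+1}=w_{i+1}$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:approx}
Suppose that $\Cp$ is not a point, and let $Z$ be a compact subset of its relative interior. There is $c>0$ such that, for all large $n$ and all $z\in Z$, some pure memory-$n$ strategy has a recurrent class in $K_n$ whose payoff pair is within $e^{-c\Lambda_n}$ of $z$.
\end{lemma}

\begin{proof}
Let $U$ be the linear space parallel to $\Cp$. Choose $\delta>0$ such that, for every $z\in Z$, the ball of radius $\delta$ about $z$ in $z+U$ lies in $\Cp$. Replace the stage payoff $u$ by the orthogonal projection of $(u-z)/\delta$ onto $U$. A long-run payoff $\pi$ becomes $(\pi-z)/\delta$. The feasible region now contains the unit ball of $U$, and our target is $0$.

Let $\theta$ be the least positive probability in $\p$, put $\varepsilon=\theta^2/2$, and let $\mathcal N$ be a finite $\varepsilon$-net in the unit ball. We fix a large $J\geqslant10$ and then take a large multiple $L$ of $d$. The constants in the payoff estimates below are independent of $J$, $L$, and $z$.

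\medskip\noindent\emph{Step 1: frames.}
In a \emph{header}, $Y$ plays a binary \emph{label} of a fixed length $b\leqslant L$, then $1,1$, and then $3L$ \emph{quiet} rounds. In quiet rounds it plays $0$, apart from an exception in Step~3 that creates no ticks. A header has length $H=b+2+3L$.

A \emph{frame with aim} $v\in\mathcal N$ consists of a header, $J$ working stretches of length $L$, and a return stretch. Each stretch begins with the actions $1,1$. Write $v=\sum_i\lambda_iv_i$ as a convex combination of the vertices of the feasible region. In $\lfloor\lambda_iJ\rfloor$ of the working stretches, $Y$ continues with $\sigma_{v_i}$, and in any left over it plays $0$. In the return stretch, $Y$ continues by always choosing the first action of a shortest walk to $s_0$. This stretch ends on reaching $s_0$ or after $L$ rounds in total.

By Lemma~\ref{lem:vertex}, given any past, the expected total payoff of a frame is
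\begin{equation}\label{eq:frame}
JL\,v+O(J+L).
\end{equation}
The probability that a frame does not end at $s_0$ is exponentially small in $L$. A frame and a further header together last at most $(J+9)L+4\leqslant2JL$ rounds.

In both plans below, every tick is followed by another within $3L$ rounds, except for the tick just before the quiet rounds of a header. Headers can therefore be recognized from the actions of $Y$.

\medskip\noindent\emph{Step 2: the case in which $X$ does not randomize.}
Starting at $s_0$, let $Y$ play $2^L$ frames cyclically, each labeled by its number, with $b=L$. Play is deterministic, and each frame ends at $s_0$. By \eqref{eq:frame}, for large $J$ and $L$, the payoff of a frame divided by $JL$ is within $\varepsilon$ of its aim.

Choose the aims in order. If the payoff accumulated so far is $JL\zeta$ with $|\zeta|\leqslant1$, choose the next aim within $\varepsilon$ of $-\zeta$. The new value of $|\zeta|$ is at most $2\varepsilon\leqslant1$. The average payoff over all $2^L$ frames thus has norm at most $2^{-L}$.

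The last $2JL$ rounds always contain a complete header, from which the next action can be worked out. So memory $2JL+k$ suffices, and we may take $L=\Omega(n)$. This proves the lemma in this case.

\medskip\noindent\emph{Step 3: the plan when $X$ randomizes.}
Take $b$ to be a constant, large enough to provide one label for each aim and one special label. Let $w_0$ be a closed walk at $s_0$, of length at most $H+|K_k|$, in which $Y$ begins with the header bearing the special label. Let $w$ and $m$ be given by Lemma~\ref{lem:script}.

A \emph{test} is a round of $w$ in which the prescribed action of $X$ has probability less than $1$. Denote these probabilities, in order, by $\theta_1,\dots,\theta_M\in[\theta,1-\theta]$. Every round that starts at $s_0$ is a test, so $M=\Omega(\rho^m)$.

Given aims $a_1,\dots,a_{M+1}\in\mathcal N$, player $Y$ repeats the following \emph{cycle}, starting at $s_0$.
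\begin{itemize}
\item \emph{Script phase.} $Y$ plays its actions in $w$ until $X$ has departed from $w$ or $w$ has ended. It completes the initial header in any case. Let $i$ be the test at which $X$ first departed, with $i=M+1$ if it never did.
\item \emph{Frame phase.} $Y$ plays frames with aim $a_i$, labeled accordingly, until one ends at $s_0$.
\end{itemize}
The exception for quiet rounds applies only to the even-numbered quiet rounds of the first frame in a cycle, which we call \emph{escape rounds}. In an escape round, $Y$ plays $1$ if the preceding $m$ rounds belong to the present cycle and form a subwalk of $w$ after which $w$ prescribes the action $0$ for $Y$. Otherwise it plays $0$. By Lemma~\ref{lem:script}(i), no $m+1$ consecutive rounds of a cycle that end in an escape round form a subwalk of $w$.

The cycles are independent and identically distributed. Their length is at least $JL$ and has finite mean. The long-run payoff is almost surely the expected payoff of a cycle divided by its expected length.

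\medskip\noindent\emph{Step 4: choosing the aims.}
The script phase does not depend on the aims. By Lemma~\ref{lem:script}(iii), its expected length is $O(L)$, since each test is failed with probability at least $\theta$. Its expected payoff is thus $JL\zeta_0$, where $|\zeta_0|=O(1/J)\leqslant\theta$ for large $J$.

Let $JL\,e_i(v)$ be the expected payoff of the frame phase, given the index $i$ and the aim $v$. It does not depend on the other aims. By \eqref{eq:frame}, and because a second frame is exponentially unlikely, $|e_i(v)-v|\leqslant\varepsilon$ for large $J$ and $L$.

Put $\omega_i=\theta_1\cdots\theta_i$, with $\omega_0=1$, and define
\[
\zeta_i=\frac{\zeta_{i-1}+(1-\theta_i)\,e_i(a_i)}{\theta_i}\qquad(1\leqslant i\leqslant M).
\]
If $|\zeta_{i-1}|\leqslant\theta$, then $-\zeta_{i-1}/(1-\theta_i)$ lies in the unit ball. Choosing $a_i$ within $\varepsilon$ of this point gives $|\zeta_i|\leqslant2\varepsilon/\theta=\theta$. Choose $a_1,\dots,a_M$ in this way, and $a_{M+1}$ arbitrarily. The expected payoff of a cycle, divided by $JL$, is
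\[
\zeta_0+\sum_{i=1}^M\omega_{i-1}(1-\theta_i)e_i(a_i)+\omega_Me_{M+1}(a_{M+1})
=\omega_M\bigl(\zeta_M+e_{M+1}(a_{M+1})\bigr).
\]
The long-run payoff therefore has norm at most $3(1-\theta)^M=\exp(-\Omega(\rho^m))$.

\medskip\noindent\emph{Step 5: the memory needed.}
Put $r=b+4$ and $n_0=m+2r$. We show that the last $n_0$ edges of play determine the next action of $Y$.

If these edges contain a complete header, take the latest one. Its label shows whether it starts a cycle or a frame, and in the latter case it gives the aim. Together with the rounds observed since the header began, this determines the next action.

Suppose that they contain no complete header. Let $t$ be the number of rounds played in the present cycle, and let $t_0$ be the eventual length of its script phase. Since a frame and a header fit into $n_0$ rounds, we must have
\[
n_0<t<t_0+H.
\]
In particular, $t_0>H$. So the rounds before $t_0$ follow $w$, and round $t_0$ either departs from $w$ or completes it.

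Call a time $t'\in[t-r,t]$ \emph{marked} if the $m+r$ rounds ending at $t'$ form a subwalk of $w$. These rounds are visible and belong to the present cycle. We claim that $t'$ is marked exactly when rounds $1,\dots,t'$ all follow $w$. One direction is clear. For the other, suppose that they do not all follow $w$, so that $t'\geqslant t_0$.
\begin{itemize}
\item If $t'<t_0+r$, then the $m+r$ rounds include $m$ rounds of the script followed by a round that is not their continuation in $w$. By Lemma~\ref{lem:script}(i), $t'$ is not marked.
\item If $t'\geqslant t_0+r$, then $t'$ or $t'-1$ is an escape round, since the first escape round is $t_0+b+4$ and $t'<t_0+H$. Again $t'$ is not marked.
\end{itemize}
If some time is marked, Lemma~\ref{lem:script}(i) reveals its position in the cycle. The whole cycle so far is then known, and so is the next action. If no time is marked, then $t\geqslant t_0+r$, and $Y$ is in the quiet rounds of the first frame. The latest tick shows whether the next round is an escape round, and the last $m$ rounds determine the action.

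The plan thus coincides, after an initial period, with a pure strategy of memory $n_0+k$. The resulting chain almost surely enters a recurrent class. By the ergodic theorem, the payoff of this class is the long-run payoff found in Step~4.

Finally, successive values of $L$ change $m$ by a bounded amount. For every large $n$, we can therefore choose $L$ with $n-O(1)\leqslant n_0+k\leqslant n$. Then $\rho^m=\Omega(\rho^n)$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
(a) Since $\pi_Y$ is not constant on $\Cp$, there is $\delta>0$ such that $\pi_Y\geqslant\pi_{\min}+2\delta$ on $Z$. Fix an integer $j>B/\delta$. For $z\in Z$ and large $n$, Lemma~\ref{lem:approx} gives a recurrent class of a pure memory-$(n-j)$ strategy whose payoff pair is within $e^{-c\Lambda_{n-j}}\leqslant\delta$ of $z$. By Proposition~\ref{prop:endpoints}(b), a memory-$n$ trap has the same payoffs. As $\Lambda_{n-j}=\Theta(\Lambda_n)$, this proves (a).

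(b) For the lower bound, apply (a) to a segment $Z$ on which $\pi_Y$ is not constant. An interval of fixed positive length is then covered by $N_n$ intervals of length $2e^{-c\Lambda_n}$. This gives the bound, with a smaller $c$.

For the upper bound, suppose that two stable points have stationary distributions with the same support. By Lemma~\ref{lem:difference}, each earns at most as much as the other. Hence $\overline N_n\leqslant2^{|K_n|}=\exp(O(\rho^n))$.

If $X$ does not randomize, a recurrent class of a pure strategy in $K_n$ is a cycle of length at most $|K_n|$. Its payoff is determined by the number of times each outcome occurs in it. By Proposition~\ref{prop:endpoints}(a), $\overline N_n\leqslant(|K_n|+1)^{|\mathcal O|}=\exp(O(n))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equalizer}]
If $\p$ is an equalizer, every landscape is flat. The gradient then vanishes throughout $Q_n$, and no strategy is suboptimal, so (b) and (c) hold.

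If (b) holds, then $A_\q=0$ on $K_n$ by Lemma~\ref{lem:difference}. Every $\q'\in Q_n$ has its stationary distribution supported in $K_n$, so \eqref{eq:difference} gives $\pi_Y(\q')=\pi_Y(\q)$. Thus (a) holds.

If (a) fails, Theorem~\ref{thm:count} gives $N_n\geqslant2$ for all large $n$. For each such $n$ some trap is suboptimal, so (c) fails.
\end{proof}

\begin{remark}
Neither hypothesis in Theorem~\ref{thm:equalizer}(b) can be dropped.

For the support condition, take $\p=(1/2,1/4,1/2,1/4)$ and $(R,S,T,P)=(0,0,1,-1)$. At constant cooperation we have $g=0$ and $h=0$, and $A_\q$ vanishes at the recurrent histories $CC$ and $DC$. The gradient is zero, although constant defection earns $-1/2$.

For the condition $n\geqslant k$, consider a two-action game in which $Y$ earns $1$ for matching $X$ and $0$ otherwise. Let $X$ repeat its own action from $k$ rounds earlier with probability $3/4$. This is not an equalizer. View $\q\equiv1/2$ as a memory-$k$ strategy. Then $\nu_\q$ is uniform and $A_\q(s,C)=-A_\q(s,D)=\pm1/4$, with the sign set by the oldest action of $X$ in $s$. These terms cancel when summed over the histories that share their last $n<k$ rounds. So the memory-$n$ gradient vanishes at this fully mixed strategy.
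\end{remark}

\end{document}
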